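# Schöning's Savings Are Optimal up to a Constant Factor for Black-Box Local Search with O(n) Steps and o(n log n) Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** One run of Schöning's random walk takes $O(n)$ steps and solves a satisfiable $(d,k)$-CSP formula with probability about $(d(k-1)/k)^{-n}$, whichever violated constraints it is shown. Scheder asked whether a graph structure on the colors can improve this. We show that it cannot. We then consider all algorithms that learn about the formula only through violated constraints, chosen by an adversary who sees their state. For fixed $d$ and $k$, every such algorithm with $O(n)$ steps and $o(n\log n)$ bits of memory has worst-case success probability at most $\big((2\sqrt e)^{1/\lfloor k/2\rfloor}/d\big)^n e^{o(n)}$. Its savings over random guessing are therefore at most three times Schöning's. The bound is unconditional and allows unlimited computation between steps. It fails with $O(n\log n)$ bits. Linear memory does help: for $k=2$, a weighted walk along the directed cycle lowers the base from $d/2$ to $d/e+O(\log d)$, while no algorithm in our class gets below $d/(2\sqrt e)$.

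## 1 Introduction

In a $(d,k)$-CSP formula, the variables $x_1,\dots,x_n$ range over a set $[d]=\{1,\dots,d\}$ of *colors*. The formula is a conjunction of *constraints*, each a disjunction of at most $k$ *literals* $(x_i\ne c)$. We look for an assignment that satisfies all constraints. The case $d=2$ is $k$-SAT. Throughout, $d,k\ge2$ are fixed and $(d,k)\ne(2,2)$.

Schöning's algorithm [18] starts from a random assignment. For $O(n)$ steps, it takes a violated constraint and recolors one of its variables at random. If one run of an algorithm succeeds with probability $p_n$, we call $\liminf p_n^{-1/n}$ its *base* and $\ln(d/\text{base})$ its *savings*. Schöning's base is $d(k-1)/k$, so the savings are about $1/k$.

Dantsin et al. [3] gave a deterministic version with a larger base. Scheder [16] removed most of the difference by allowing a color to change only along the edges of a directed cycle, and Moser and Scheder [12] removed the rest. Scheder also observed that the cycle leaves the bound for the randomized walk unchanged. His main open problem asks which graph on the colors is best for this walk, and he guessed that none improves on Schöning's bound.

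Behind this problem lies a broader one: how much can local search gain from a better geometry? One could enlarge the set of colors, mark variables, keep tabu lists or hash values, or walk on any other state space. It is not even clear that the base must grow with $d$. The evidence for growth cited in [16] is a theorem of Traxler [20] that assumes the exponential time hypothesis. That hypothesis has since been refuted (see [10]), so a limit on local search must come from the way it accesses the formula.

We prove such a limit. Call an algorithm *black-box* if all it can do with the formula is propose an assignment and receive a violated constraint. As in Schöning's theorem, its guarantee must hold however that constraint is selected, even if the selection depends on the algorithm's state. Our main result (Theorem 5.5) is that every black-box algorithm with $O(n)$ steps and $o(n\log n)$ bits of memory has base at least

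$$d\cdot(2\sqrt e)^{-1/\lfloor k/2\rfloor}.$$

For these algorithms, the base is therefore proportional to $d$, and the best possible savings are $\Theta(1/k)$. The condition on memory cannot be relaxed to $O(n\log n)$, since any base above $1$ is then attainable (Appendix A).

Two further results show what happens within the remaining constant factor. Scheder's guess is correct: no graph on the $d$ colors improves the base (Theorem 3.1). However, for $k=2$ the directed cycle does give an improvement once each variable also carries a weight. The base becomes $d/e+O(\log d)$, and is below $d/2$ for all $d\ge7$ (Theorem 4.1). Here are some values of the base:

| $(d,k)$ | Schöning | weighted cycle | lower bound |
|---|---|---|---|
| $(10,2)$ | 5 | 4.62 | 3.19 |
| $(100,2)$ | 50 | 38.2 | 30.4 |
| $(5,4)$ | 3.75 | – | 2.78 |
| $(2,20)$ | 1.9 | – | 1.77 |

The weighted walk is not a record among unrestricted algorithms. The constant $1/e$ was already reached by Feder and Motwani [4], whose algorithm reads the whole formula. Our lower bound, in turn, says nothing for 3-SAT, where it is below $1$.

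The statement that savings for $k$-SAT are $O(1/k)$ is known as the super strong exponential time hypothesis [22]. Scheder and Talebanfard [17] proved it for the PPSZ algorithm with small resolution width. We prove it for a whole class of algorithms. Our access model is related to the trial-and-error model of Bei, Chen and Zhang [1], in which memory is unlimited. Lower bounds under limited memory are known for learning parities [15], for streams of random constraints [5], and for convex feasibility with a separation oracle [2]. We take the idea of presenting a sequence of random matchings from streaming lower bounds for MAX-CUT [8]. In our setting each matching reveals a linear amount of information, and we must bound how much of it the algorithm can keep.

### Organization of this paper

Section 2 defines the model. Section 3 answers Scheder's question, and Section 4 presents the weighted walk. Section 5, which can be read directly after Section 2, proves the main theorem. Appendix A treats larger memory.

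## 2 Schöning's Algorithm and Black-Box Local Search

Let $G$ be a directed graph on $[d]$ in which every vertex has an outgoing edge. Scheder's variant of the random walk is the following. Schöning's algorithm is the case $G=K_d$.

> **Algorithm 1.** `G-Walk`$(F)$
> 1. Choose an assignment uniformly at random.
> 2. Repeat $O(n)$ times, stopping as soon as $F$ is satisfied:
>    - Take any violated constraint, and a uniformly random literal $(x_i\neq c)$ in it.
>    - Recolor $x_i$ with a uniformly random out-neighbor of $c$ in $G$.

We keep this way of accessing $F$ and allow everything else to change.

**Definition 2.1.** A *black-box algorithm* on $n$ variables with $T$ steps consists of

- a finite set $S$ of states, with an assignment $x(s)\in[d]^n$ for each $s\in S$;
- a distribution for the initial state;
- a distribution $P_t(\cdot\mid s,C)$ for the next state, for each time $t<T$, state $s$ and constraint $C$ violated by $x(s)$.

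It uses $\log_2|S|$ bits of *memory*. A run on $F$ stops with success as soon as $x(s)$ satisfies $F$. Until then, a *selector* picks a constraint $C$ of $F$ violated by $x(s)$, and the algorithm moves according to $P_t(\cdot\mid s,C)$. The selector sees the past and present states, but not future coin flips. The algorithm's *success probability* is the minimum over all satisfiable $F$ and all selectors.

Algorithms for different $n$ need not be related, and the transitions need not be efficiently computable. Every search over $G$-distances in the style of Algorithm 1 uses $n\log_2 d$ bits. The bound $o(n\log n)$ also permits $n^{o(1)}$ hidden states per variable and arbitrary global update rules.

For $\alpha\in[d]^n$, let $F_\alpha$ consist of all constraints that $\alpha$ satisfies. Its only solution is $\alpha$. Our lower bounds use these formulas. They are easy for an algorithm that can read them, so all the difficulty comes from the selector.

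## 3 Optimality of the Complete Graph

**Theorem 3.1.** *For every $G$, `G-Walk` has base at least $d(k-1)/k$.*

*Proof.* Let $P$ be the transition matrix on the colors, and suppose first that all its entries are positive. Let $\pi$ be its stationary distribution, and let $a$ be a color minimizing $\pi_a$. We use $F_\alpha$ with $\alpha=(a,\dots,a)$. Call a variable *right* if its current color is $a$, and *wrong* otherwise.

For $0<\lambda<1$, let $\varphi(c)=\mathbb E[\lambda^\tau]$, where $\tau$ is the time the chain needs to get from $c$ to $a$. Then $\varphi(a)=1$, and $\varphi(c)=\lambda(P\varphi)(c)\le\lambda$ for $c\ne a$. Put $Q=(P\varphi)(a)$. Summing against $\pi$ gives

$$\frac1{\pi_a}\sum_c\pi_c\varphi(c)=\frac{1-\lambda Q}{1-\lambda}.$$

As $\lambda$ goes from $0$ to $1$, the left side moves continuously from $1$ to $1/\pi_a\ge d>k/(k-1)$. Choose $\lambda$ so that it equals $k/(k-1)$. By the identity above and the minimality of $\pi_a$,

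$$\frac1k\cdot\frac1\lambda+\frac{k-1}k\,Q=1,\qquad \sum_c\varphi(c)\le\frac k{k-1}.\tag{1}$$

By the first equation, a step on a constraint with one wrong and $k-1$ right variables preserves the expected product of their $\varphi$-values.

We must take care of the supply of right variables. Let $B$ be a fixed set of $b=\lceil\sqrt n\rceil$ variables. Let $X$ and $Y$ be the products of the $\varphi$-values inside and outside $B$, and put $W=Y(X+\lambda^{b/2})$. The selector distinguishes three cases.

1. All of $B$ is right. It picks a wrong variable outside $B$ and $k-1$ variables in $B$. The expectation of $XY$ is unchanged, and that of $Y$ grows by a factor of at most $1/\lambda$. Note that $X=1$ before the step.
2. $B$ contains a wrong variable and $k-1$ right ones. It picks these, and the expectation of $W$ is unchanged.
3. Otherwise, it picks $k$ wrong variables in $B$. After the step, $X\le\lambda^{b-k}$.

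In each case, the expectation of $W$ grows by a factor of at most $1+\lambda^{b/2-k}$. Success implies $W\ge1$. By (1), the success probability is at most

$$(1+\lambda^{b/2-k})^T\cdot2\left(\frac{k}{d(k-1)}\right)^{n-b}=\left(\frac{k}{d(k-1)}\right)^ne^{o(n)}.$$

For general $P$, apply this to the matrix with entries $(1-\varepsilon)P_{cc'}+\varepsilon/d$, and keep the resulting selector. Passing back to $P$ increases the probability of any trajectory by a factor of at most $(1-\varepsilon)^{-T}$. Since $T=O(n)$, the theorem follows as $\varepsilon\to0$. ∎

## 4 Directed Cycles, with Weights

Let $k=2$. We let each variable travel along the directed cycle at most once, and we let it remember how well its present color has done. Define $w_0=1$ and $w_{j+1}=w_je^{-w_j}$.

> **Algorithm 2.** `Weighted-Walk`$(F)$
> 1. Give each variable $x_i$ color $1$ and weight $y_i=w_{d-1}$.
> 2. While $F$ is not satisfied, take any violated constraint.
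>    - If it has only one variable, that variable loses.
>    - If it has variables $x_i,x_j$, then $x_i$ wins with probability $y_i/(y_i+y_j)$, and otherwise $x_j$ wins. The winner's weight becomes $y_i+y_j$.
>    - If the loser has color $d$, give up. Otherwise it moves from its color $c$ to $c+1$, and its weight becomes $w_{d-c-1}$.

**Theorem 4.1.** *`Weighted-Walk` is a black-box algorithm for $(d,2)$-CSP with at most $dn$ steps and $O(n)$ bits of memory. Its success probability is at least $(ew_d)^n$. We have $1/(ew_d)=d/e+O(\log d)$, and $1/(ew_d)<d/2$ for $d\ge7$.*

*Proof.* Each step advances a color or ends the run, which bounds the number of steps. The weights are nonnegative integer combinations of $w_0,\dots,w_{d-1}$, and their $dn$ coefficients sum to at most $dn$. Hence there are $2^{O(n)}$ states.

Fix a solution $\alpha$. For a variable $x_i$ with color $c$, put

$$\varphi_i=\begin{cases}y_i\,e^{1-y_i}&\text{if }\alpha_i=c,\\ w_{d-c}\,e^{1-y_i}&\text{if }\alpha_i>c,\\ 0&\text{if }\alpha_i<c.\end{cases}$$

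Since $y_i\ge w_{d-c}$, we always have $\varphi_i\le1$. Initially $\varphi_i=ew_d$. When a variable with color $c$ loses, its value becomes $ew_{d-c}$ if $\alpha_i>c$, and $0$ otherwise. We apply this rule also when the algorithm gives up.

We claim that $\Phi=\prod_i\varphi_i$ is a submartingale. Assume $\Phi>0$. At least one variable of the violated constraint disagrees with $\alpha$.

- If it is the only variable of the constraint, $\Phi$ increases.
- If both variables disagree with $\alpha$, then $\Phi$ is unchanged, whichever wins.
- If $x_i$ agrees with $\alpha$ and $x_j$ does not, then with probability $y_i/(y_i+y_j)$ the value $\Phi$ is multiplied by $(y_i+y_j)/y_i$.

This proves the claim. At the end, $\Phi\le1$ on success and $\Phi=0$ on failure. So the success probability is at least $(ew_d)^n$.

Finally, $1/w_{j+1}-1/w_j=(e^{w_j}-1)/w_j$ lies between $1$ and $1+w_j$. Thus $w_j\le1/(j+1)$ and $1/w_d=d+O(\log d)$. A calculation gives $1/(ew_7)<3.46$, and all later increments of $1/(ew_d)$ are below $1/2$. ∎

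## 5 Optimality up to a Constant Factor

We first treat $k=2$. Fix black-box algorithms with $T\le Ln$ steps, where $L$ is a constant, and with $o(n\log n)$ bits of memory. Let $p$ be the success probability. We may assume $p>0$. Entropy $H$, mutual information $I$ and relative entropy $D$ are taken with natural logarithms.

The plan is to condition the algorithm on success. It then learns all $n\ln d$ nats of a random solution, and its coin flips supply at most $\ln(1/p)$ of them. The rest must come from the constraints. We present these in random matchings, which are too large to be remembered. What the algorithm retains from a matching will be charged to a potential whose initial value is less than $n$.

### 5.1 Guided Runs

Let $V_t(s,\alpha)$ be the least possible probability of success on $F_\alpha$ from state $s$ at time $t$. It equals $1$ if $x(s)=\alpha$. Otherwise $V_T(s,\alpha)=0$, and for $t<T$,

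$$V_t(s,\alpha)=\min_C\sum_{s'}P_t(s'\mid s,C)\,V_{t+1}(s',\alpha),$$

where $C$ ranges over the constraints of $F_\alpha$ violated by $x(s)$.

The *guided run* is a version of Doob's $h$-transform. It draws the next state with probability proportional to $P_t(s'\mid s,C)V_{t+1}(s',\alpha)$. The initial distribution is reweighted by $V_0(\cdot,\alpha)$ in the same way. The *cost* of a draw is the relative entropy of the guided distribution with respect to the original one.

**Lemma 5.1.** *Against every randomized selector for $F_\alpha$, the guided run reaches $\alpha$ by time $T$, and its expected total cost is at most $\ln(1/p)$.*

*Proof.* The normalizing constant of the initial draw is at least $p$. That of a later draw is at least $V_t(s,\alpha)$. So $V$ stays positive along the run, which forces the run to reach $\alpha$. Moreover, the product of the likelihood ratios telescopes to at most $1/p$. The expected logarithm of this product is the expected total cost. ∎

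From now on, $\alpha$ is uniform in $[d]^n$, and all probabilities refer to the guided run against the selector defined next.

### 5.2 Records and Rounds

A *point* is a pair $(i,c)\in[n]\times[d]$. There are $N=dn$ points. A point $u=(i,c)$ is *true* if $\alpha_i=c$, and $A_u$ is the indicator of this event. We identify an assignment with its $n$ points. A pair of points on different variables, not both true, defines a constraint of $F_\alpha$. This constraint is violated exactly by the assignments containing both points.

The selector keeps a *record* $\sigma$, to which it only ever adds. The record specifies a set of *exposed* true points, a partition of all other points into *cells*, and the fraction $q_P$ of true points in each cell $P$. Our potential is

$$\Gamma(\sigma)=\sum_P|P|\,g(q_P),\qquad g(q)=-(1-q)\ln(1-q).$$

The function $g$ is continuous, concave and nonnegative on $[0,1]$. We use it because two bits with means $q,q'$ that are never both $1$ have mutual information

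$$J(q,q')=g(q)+g(q')-g(q+q').\tag{2}$$

The same function appears in the Bethe approximation of the permanent [21].

The initial record $\sigma_0$ holds the initial state and a single cell containing all points. Fix a small $\varepsilon\in(0,1/(2d))$. The selector plays $R$ rounds with precision $\eta$, and afterwards acts arbitrarily. The constants $R$ and $\eta$ will be chosen later. A round starting from record $\sigma$ has four stages.

1. **Trim.** While some cell has $q_P>1/2-\varepsilon$, take the first such cell, expose a uniformly random true point of it, and remove that point from the cell. Discard empty cells. Call the resulting record $\sigma'$.
2. **Match.** Independently in each cell $P$, draw a matching with $\lfloor|P|/2\rfloor$ edges, uniformly among those in which no edge joins two true points. Let $M$ be the union of these matchings.
3. **Play.** While the current assignment contains an edge of $M$, return the constraint of the first such edge, in a fixed order of all pairs. Let $s$ denote the state and the time at which this stage ends.
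4. **Refine.** Choose $\ell$ uniformly from $\{0,\dots,\lceil\sqrt n\rceil-1\}$. Let $Z$ be a list of $\ell$ independent uniform points together with their truth values. Put
$$\omega=(\sigma',M,s,Z),\qquad m_u=\Pr[A_u=1\mid\omega].$$
Let $\hat m_u$ be $m_u$ rounded down to a multiple of $\eta$, and put $\xi=(\sigma',s,Z,\hat m)$. Split each cell according to the values $\hat m_u$. The new record $\sigma''$ consists of $\xi$ and the number of true points in each new cell.

The matching $M$ is not part of the new record. The probabilities $m_u$ depend only on the law of the process up to that moment, so the definition is not circular. Once the run has reached $\alpha$, the remaining rounds have no steps. The number of cells never exceeds the constant $(1+1/\eta)^R$.

We first account for trimming. Put $\kappa=-\ln(1/2-\varepsilon)-1/2-\varepsilon$.

**Lemma 5.2.** *If stage 1 exposes $U$ points, then*
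$$I(\alpha;\sigma'\mid\sigma)\le\mathbb E[\Gamma(\sigma)-\Gamma(\sigma')+\kappa U].$$

*Proof.* Consider one exposure in a cell with $a$ true and $z$ false points, and let $q=a/(a+z)$. The exposed point has entropy at most $\ln(a+z)$ given the record, and exactly $\ln a$ given also $\alpha$. So it carries information at most $-\ln q$.

The cell contributes $z\ln((a+z)/z)$ to $\Gamma$, read as $0$ if $z=0$. The exposure decreases this by at least $z/(a+z)=1-q$. Finally, $-\ln q-(1-q)$ is decreasing in $q$, and so is at most $\kappa$. Sum over the exposures using the chain rule. ∎

### 5.3 Rounds Are Long

**Lemma 5.3.** *There is $\rho>0$, depending only on $\varepsilon$ and $d$, such that the following holds for each round with probability $1-o(1)$. The round takes more than $\rho n$ steps, or it ends at an assignment with fewer than $\varepsilon N$ false points.*

*Proof.* Fix $\alpha$, $\sigma'$ and the random numbers that drive the guided transitions in this round. Only $M$ remains random. Suppose the round ends after $i\le\rho n$ steps, and let $M'\subseteq M$ be the set of edges returned. The selector always returns the first available edge, so playing with $M'$ in place of $M$ produces the same $i$ steps. Thus the set $Y$ of false points in the final assignment is determined by $(M',i)$.

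Fix a pair $(M',i)$ whose set $Y$ has size at least $\varepsilon N$, and condition on $M'\subseteq M$. We bound the probability that $Y$ contains no edge of $M$. Let $\gamma=\varepsilon/20$ and assume $\rho\le\varepsilon^2/160$. Call a cell $P$ *useful* if

- $|Y\cap P|\ge\varepsilon|P|/2$,
- $P$ contains at most $\gamma|P|$ edges of $M'$, and
- $|P|\ge\sqrt n$.

The cells violating these conditions contain at most $\varepsilon N/2$, $\varepsilon N/8$ and $o(N)$ points of $Y$, respectively. Hence the useful cells have total size at least $\varepsilon N/4$.

In each useful cell, repeat $\lceil\gamma|P|\rceil$ times: choose a point of $Y$ whose partner is still unknown, and reveal its partner or the fact that it has none. Before any of these trials, the status of at most $4\gamma|P|$ points of the cell is known. Among its remaining points, let $a$ be true, $z$ false, and $y$ in $Y$. For large $n$, we have $z-a-1\ge\varepsilon|P|$ and $y-1\ge\varepsilon|P|/4$.

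At least $z-a-1$ of the remaining false points have false partners. The remaining false points are exchangeable, so the trial finds an edge inside $Y$ with probability at least

$$\frac{z-a-1}{z}\cdot\frac{y-1}{z-1}\ge\frac{\varepsilon^2}4.$$

There are at least $\varepsilon^2N/80$ trials. All of them fail with probability at most $e^{-\varepsilon^4N/320}$.

Now sum over $(M',i)$. The sum of $\Pr[M'\subseteq M]$ over $M'$ is the expected number of subsets of $M$ with at most $\rho n$ edges. So the probability to be bounded is at most

$$(\rho n+1)\sum_{j\le\rho n}\binom Nj\,e^{-\varepsilon^4N/320},$$

which is $o(1)$ if $\rho$ is small enough. ∎

### 5.4 Matchings Are Forgotten

The next lemma is the core of the proof, and the only place where the memory bound is used.

**Lemma 5.4.** *For every $\zeta>0$, the following holds if $\eta$ is small enough in terms of $\zeta$. If a round has expected cost $K$, then*
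$$I(\alpha;\sigma''\mid\sigma')\le K+\mathbb E[\Gamma(\sigma')-\Gamma(\sigma'')]+2\zeta N+o(n).$$

*Proof.* The counts in $\sigma''$ have entropy $O(\log n)$, so it suffices to bound $I(\alpha;\xi\mid\sigma')$. Expanding $I(\alpha;M,\xi\mid\sigma')$ in two ways gives

$$I(\alpha;\xi\mid\sigma')=I(\alpha;\xi\mid\sigma',M)+I(\alpha;M\mid\sigma')-I(\alpha;M\mid\xi).\tag{3}$$

The three terms measure what the coin flips supply, what the matching supplies, and what is lost when the matching is dropped. Write $\Delta=\sum_P\frac{|P|}2g(2q_P)$, with the sum over the cells of $\sigma'$.

*Step 1: the coin flips.* Given $\sigma'$ and $M$, running the unguided algorithm in stage 3, up to time $T$ at the latest, defines a distribution on trajectories that does not depend on $\alpha$. The expected relative entropy of the guided trajectory with respect to it is $K$. Therefore $I(\alpha;s\mid\sigma',M)\le K$. The list $Z$ adds $O(\sqrt n)$, and $\hat m$ is a function of $\omega$. So

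$$I(\alpha;\xi\mid\sigma',M)\le K+o(n).\tag{4}$$

*Step 2: the matching.* Consider a cell $P$ with $a$ true points, and let $b=\lfloor|P|/2\rfloor$. By symmetry, the fraction of its $b$-edge matchings that are admissible equals the probability that a random $a$-subset contains no edge of a fixed such matching. This is at least

$$2^a\binom ba\Big/\binom{|P|}a=\exp\Big(-|P|\,g(q_P)+\tfrac{|P|}2g(2q_P)+O(\log n)\Big),$$

by Stirling's formula. Given $\alpha$, the matching is uniform among the admissible ones. Hence

$$I(\alpha;M\mid\sigma')\le\mathbb E[\Gamma(\sigma')-\Delta]+o(n).\tag{5}$$

*Step 3: the edges remain unpredictable.* List the edges of $M$ in an independent uniformly random order $e_1,\dots,e_r$. The number $r$ is determined by $\sigma'$. A cell has at least $b!\,2^{-|P|}$ admissible matchings, and there are boundedly many cells. Including the $r!$ orders, we get

$$H(e_1,\dots,e_r\mid\sigma')\ge2\,\mathbb E[r]\ln N-O(N).$$

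By the memory bound, $(s,Z,\hat m)$ has entropy $o(n\log n)$. Thus

$$H(e_1,\dots,e_r\mid\xi)\ge2\,\mathbb E[r]\ln N-o(n\log n).$$

Put $\xi_i=(\xi,e_1,\dots,e_{i-1})$. Suppose $\mathcal B_i$ is a set of at most $N^{15/8}$ pairs, determined by $\xi_i$. For every value of $\xi_i$ with $i\le r$, the conditional entropy of $e_i$ is at most

$$\ln2+2\ln N-\tfrac18\ln N\cdot\Pr[e_i\in\mathcal B_i\mid\xi_i].$$

By the chain rule,

$$\mathbb E\,\big|\{i\le r:e_i\in\mathcal B_i\}\big|=o(n).\tag{6}$$

*Step 4: few pairs are correlated.* We use the pinning argument of Montanari [11] and of Raghavendra and Tan [14]. Let $u,v_1,v_2,\dots$ be independent uniform points, whose identities we condition on. Then

$$\sum_{\ell<\lceil\sqrt n\rceil}I(A_u;A_{v_{\ell+1}}\mid\sigma',M,s,A_{v_1},\dots,A_{v_\ell})\le\ln2.$$

So the average of $I(A_u;A_v\mid\omega)$ over all $u,v$ is $O(n^{-1/2})$. Put $c_{uv}=|\mathrm{Cov}(A_u,A_v\mid\omega)|$. By Pinsker's inequality, the average of $\mathbb E[c_{uv}]$ is $O(n^{-1/4})$.

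Call a pair $\{u,v\}$ *bad for $i$* if $\mathbb E[c_{uv}\mid\xi_i]>\eta$. The expected number of such pairs is $O(N^{7/4})$. So there are more than $N^{15/8}$ of them with probability only $O(N^{-1/8})$. Let $\mathcal B_i$ be empty in that event, and the set of bad pairs otherwise. By (6), the expected number of $i$ such that $e_i$ is bad for $i$ is $o(n)$.

*Step 5: each of the other edges takes its information with it.* Let $e_i=\{u,v\}$. Let $\nu$ be the law of $(A_u,A_v)$ given $\xi_i$, with $u,v$ regarded as fixed, and let $\nu'$ be its law given $\xi_{i+1}$. The quantity $I(\alpha;e_i\mid\xi_i)$ is the expected relative entropy between the laws of $\alpha$ given $\xi_{i+1}$ and given $\xi_i$. Projecting onto these two bits and summing over $i$, we obtain

$$I(\alpha;M\mid\xi)\ge\mathbb E\sum_{i\le r}D(\nu'\,\|\,\nu).$$

Both $\xi_i$ and $\xi_{i+1}$ contain $\hat m$, and both are functions of $\omega$ and the independent ordering. Therefore, under both $\nu$ and $\nu'$, the mean of $A_u$ is an average of values of $m_u$ lying in $[\hat m_u,\hat m_u+\eta]$. The same holds for $v$.

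If the pair is not bad for $i$, then also $\nu(1,1)=\hat m_u\hat m_v+O(\eta)$. In that case $\nu$ is within $O(\eta)$ of the product of the marginals of $\nu'$. On the other hand, $\nu'(1,1)=0$.

If $\nu$ were exactly that product, $D(\nu'\|\nu)$ would be the mutual information in (2). Relative entropy is lower semicontinuous, $J$ is continuous, and the set of pairs of distributions on two bits is compact. So, for $\eta$ small enough in terms of $\zeta$,

$$D(\nu'\,\|\,\nu)\ge J(m_u,m_v)-2\zeta.$$

Here $m_u+m_v\le1$, because $\omega$ contains $M$. For the bad edges we use $D\ge0$ and $J\le\ln2$. This gives

$$I(\alpha;M\mid\xi)\ge\mathbb E\sum_{\{u,v\}\in M}\big(g(m_u)+g(m_v)-g(m_u+m_v)\big)-\zeta N-o(n).$$

In each cell of $\sigma'$ we have $\sum_{u\in P}m_u=q_P|P|$, and at most one point is unmatched. By concavity, $\sum_M g(m_u+m_v)\le\Delta+o(n)$. Exposed points have $g(m_u)=g(1)=0$. Hence

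$$I(\alpha;M\mid\xi)\ge\mathbb E\Big[\sum_ug(m_u)-\Delta\Big]-\zeta N-o(n).\tag{7}$$

*Step 6: the new potential.* For a cell $P$ of $\sigma''$, the expectation of $q_P$ given $\omega$ is the average of $m_u$ over $P$. These values differ by at most $\eta$. By Jensen's inequality and the uniform continuity of $g$, for small $\eta$,

$$\mathbb E\,\Gamma(\sigma'')\le\mathbb E\sum_ug(m_u)+\zeta N.\tag{8}$$

Insert (4), (5) and (7) into (3). The terms $\Delta$ cancel, and (8) completes the proof. ∎

### 5.5 Adding Up

Take $\rho$ from Lemma 5.3, and set $R=\lceil L/\rho\rceil$ and $\zeta=\varepsilon/R$. Then choose $\eta$ as in Lemma 5.4. Let $\sigma_R$ be the final record.

The rounds cannot all take more than $\rho n$ steps. So, with probability $1-o(1)$, one of the $R$ assignments recorded at the ends of the rounds differs from $\alpha$ in fewer than $\varepsilon dn$ variables. With $h$ the binary entropy function, this gives

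$$H(\alpha\mid\sigma_R)\le n\big(h(\varepsilon d)+\varepsilon d\ln d\big)+o(n).$$

We now bound the information in $\sigma_R$ from above. The quantity $I(\alpha;\sigma_0)$ is at most the expected cost of the initial draw. At most $n$ points are ever exposed, and $\Gamma\ge0$. By Lemmas 5.1, 5.2 and 5.4,

$$n\ln d-H(\alpha\mid\sigma_R)\le\ln(1/p)+\Gamma(\sigma_0)+\kappa n+2\varepsilon N+o(n).$$

Here $\Gamma(\sigma_0)=Ng(1/d)=-n(d-1)\ln(1-1/d)$. Let $n\to\infty$ and then $\varepsilon\to0$, so that $\kappa\to\ln2-1/2$. It follows that the base is at least

$$\beta(d):=\frac{\sqrt e}2\cdot d\Big(1-\frac1d\Big)^{d-1}\ \ge\ \frac d{2\sqrt e}.$$

Apart from the factor $\sqrt e/2$ lost in trimming, this is Schrijver's constant for perfect matchings in $d$-regular bipartite graphs [19].

For general $k$, put $b=\lfloor k/2\rfloor$. View $\lfloor n/b\rfloor$ disjoint blocks of $b$ variables as variables with $d^b$ colors, and leave the remaining variables unconstrained. A constraint on at most two blocks is a single constraint with at most $k$ literals. So a black-box algorithm for $(d,k)$-CSP gives one for $(d^b,2)$-CSP, with the same states, the same number of steps and at least the same success probability. We have proved the main theorem.

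**Theorem 5.5.** *Let $b=\lfloor k/2\rfloor$. Every black-box algorithm for $(d,k)$-CSP with $O(n)$ steps and $o(n\log n)$ bits of memory has base at least*
$$\beta(d^b)^{1/b}\ \ge\ d\cdot(2\sqrt e)^{-1/b}.$$

The savings are thus at most $(1/2+\ln2)/\lfloor k/2\rfloor$. The ratio of this to Schöning's savings $\ln(k/(k-1))$ is largest at $k=3$, where it is below $3$. It tends to $1+2\ln2<2.39$ as $k$ grows.

## 6 Conclusion and Open Problems

For black-box runs of linear length, no graph on the colors improves Schöning's base. For $k=2$ and $d\ge7$, linear memory improves it, but $o(n\log n)$ bits can only multiply the savings by a constant. We have not determined this constant.

> *For $k=2$ and $d\to\infty$, is $(1+o(1))\,d/e$ the optimal base with $O(n)$ steps and $o(n\log n)$ bits?*

We guess that it is. The whole gap comes from the constant $\kappa$, and a selector that matches likely points with unlikely ones may be able to avoid trimming. For $k$-SAT, it would be interesting to know whether such algorithms can reach the savings of PPSZ [13].

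Our theorem bounds the success probability of each of many independent runs. It does not cover runs of length $n^2$, say, or algorithms that keep their memory through exponentially many restarts. The errors in Lemma 5.4 would add up over so many rounds.

## A Local Search with O(n log n) Bits

We show that the memory bound in Theorem 5.5 has the right order. The algorithm and its analysis are an online form of the sparsification lemma [6, 7]. Between steps, the algorithm solves a sparse formula, which Definition 2.1 permits.

**Proposition A.1.** *For every $\varepsilon>0$, there is a black-box algorithm for $(d,k)$-CSP with $O(n)$ steps, $O(n\log n)$ bits of memory and success probability at least $e^{-\varepsilon n}$.*

*Proof.* Let $\theta\ge2k$ be a large integer, and put $\theta_j=\theta^{2j-1}$. View constraints as sets of literals. The algorithm maintains a formula $F'$, initially empty. Whenever it adds a constraint, it deletes the proper supersets of that constraint.

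For a nonempty set $B$ of literals and $j\ge1$, the *count* of $(B,j)$ is the number of constraints of size $|B|+j$ in $F'$ that contain $B$. The pair is *heavy* if its count is at least $\theta_j$. The algorithm repeats the following.

- If there is a heavy pair, choose one that minimizes first $|B|+j$ and then $j$. Take $\theta_j$ constraints $C$ witnessing that it is heavy. With probability $\theta^{-2k}$, add all the *petals* $C\setminus B$. Otherwise add $B$.
- If there is none, propose a solution of $F'$ and add the constraint returned. Give up if $F'$ has no solution.

Every added constraint is new and has no subset in $F'$.

We claim that the count of $(B',j')$ never exceeds $2\theta_{j'}$. Just before constraints of size $|B'|+j'$ are added, this pair is not heavy, by the minimality of $|B|+j$. A single new constraint raises its count by at most one. A batch of petals raises it by less than $\theta_{j'}$, since otherwise $(B\cup B',j')$ would have been chosen instead of $(B,j)$. This proves the claim.

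Let $N_j$ be the number of constraints of size $j$ added up to any given moment. Then $N_1\le dn$. For $j\ge2$, each of them is either still present or was deleted by a smaller one. Hence

$$N_j\le2\theta_{j-1}dn+\sum_{i<j}2\theta_{j-i}N_i,$$

and induction gives $N_j\le dn\,\theta^{2j-2}$. So there are at most $2dn\,\theta^{2k-2}$ additions, which bounds both the steps and the memory. Petals are chosen at most $\sum_jN_j/\theta_j\le kdn/\theta$ times.

Fix a solution $\alpha$ of $F$. If $\alpha$ satisfies $F'$, then it satisfies $B$ or all the petals. So for each deterministic selector there is a sequence of choices along which $\alpha$ always satisfies $F'$, and this sequence ends in success. Its probability is at least

$$\theta^{-2k\cdot kdn/\theta}\,(1-\theta^{-2k})^{2dn\theta^{2k-2}},$$

which is at least $e^{-\varepsilon n}$ for large $\theta$. A randomized selector is a mixture of deterministic ones, so the same bound holds for it. ∎
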